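# Distribution Testing under Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution testing for a source that changes over time. We observe one sample per step from a distribution over $k$ symbols that moves by at most $\Delta$ in total variation at each step. The task is to decide whether the current distribution equals a given reference or is $\varepsilon$-far from it. We determine the largest drift for which this is possible, up to universal constants, for every $k$ and every $\varepsilon$ below a universal constant. For constant $\varepsilon$ the answer is $\Theta(k^{-2/3})$, while learning tolerates only $\Theta(1/k)$. For comparing two drifting sources, the threshold falls back to $1/k$, up to logarithmic factors.

## 1. Introduction

Deciding whether data follow a given distribution is a basic task in statistics and machine learning. With independent and identically distributed (i.i.d.) samples, it is much cheaper than learning the distribution. Over $k$ symbols and at distance $\varepsilon$, testing takes $\Theta(\sqrt k/\varepsilon^2)$ samples (Paninski, 2008; Valiant & Valiant, 2017), while learning takes $\Theta(k/\varepsilon^2)$.

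Tests are often run precisely because the source may be changing, for example to check whether a deployed model still describes its inputs. The question then concerns the present distribution, while almost all the data come from earlier ones. Even an unlimited history may be insufficient to answer it.

For learning, this limit is understood. Mazzetto & Upfal (2023) showed that with drift $\Delta$ per step, the minimax error in estimating the current distribution is $\Theta((k\Delta)^{1/3})$. Their estimator pools a window of recent samples. Their lower bound uses sequences that share a common past and then separate gradually.

In this work, we solve the corresponding problem for identity testing. At constant distance, the largest tolerable drift is $\Theta(k^{-2/3})$. The natural reductions to learning or to i.i.d. testing all stop near $1/k$ (Section 3).

An informal example shows where the gain comes from. Let $\Delta$ be a small multiple of $k^{-2/3}$. The latest $k^{1/3}$ samples are essentially i.i.d. from the current distribution, but they are too few to contain a repeated symbol. The preceding $k^{2/3}$ samples contain many repetitions, but drift can create excess repetitions even when the current distribution is uniform. The two windows are useful together. The old window selects a set of symbols, and the recent window checks whether this set has more than its uniform share of mass.

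The lower bound starts from the gradual separation of Mazzetto & Upfal. For testing, both hypotheses must drift, and their histories must imitate each other jointly over all time scales. We obtain such histories by convex duality, and bound the dual by an induction over the scales.

### 1.1 Related Work

Learning with bounded drift at each step was studied by Bartlett (1992), and tight agnostic rates are due to Barve & Long (1996) and Long (1999). Mazzetto & Upfal (2023) treat density estimation, and Mazzetto (2024) gives an adaptive estimator. To our knowledge, the limits of distribution testing in this model have not been determined before.

The closest work is by Garg et al. (2023), who test the *average* of arbitrary non-identical distributions. They show that one sample per distribution does not allow sublinear testing, while two do. Their future directions include structural conditions under which one sample suffices, and chronological problems whose target is not the average. Our problem combines these two directions. Levi et al. (2013) and Aliakbarpour & Silwal (2020) test other properties of collections of distributions.

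Canonne et al. (2022) study tolerant testing from i.i.d. samples, where the null hypothesis is a ball around the reference. Two-sample testing with unequal sample sizes (Bhattacharya & Valiant, 2015) also pairs a large sample with a small one. For slow drift, our upper bound simply reuses a statistic of Diakonikolas et al. (2021).

Several techniques come from functional estimation. Estimators with oscillating coefficients gain logarithmic factors in Valiant & Valiant (2011) and Wu & Yang (2016). Hard priors are obtained by duality in those papers, in Canonne et al. (2022), and in Polyanskiy & Wu (2019), who also bound such duals by complex analysis. The new ingredients here are the two-window test and the induction over time scales.

### 1.2 Our Contributions

1. We give an identity test that tolerates polynomially more drift than learning (Section 4.2).
2. We prove a lower bound that matches it up to universal constants, for histories of any length (Section 4.3).
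3. We determine the threshold for comparing two drifting sources, up to constants for $\varepsilon\le k^{-1/4}$ and up to logarithmic factors otherwise (Section 5).

## 2. Preliminary

Let $[k]=\{1,\dots,k\}$, let $U$ be the uniform distribution on $[k]$, and let $\mathrm{TV}(P,Q)=\frac12\sum_j|P(j)-Q(j)|$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

We use two standard facts.

* **Efron–Stein inequality.** If $Z$ is a function of independent variables and $Z_t$ is any function of all but the $t$-th, then $\mathrm{Var}\,Z\le\sum_t\mathbb E(Z-Z_t)^2$.
* **Poisson approximation** (Barbour & Hall, 1984). A sum of independent Bernoulli$(p_t)$ variables with mean $\lambda>0$ is within total variation distance $\lambda^{-1}\sum_tp_t^2\le\max_tp_t$ of $\mathrm{Poi}(\lambda)$.

Some proofs are given in the appendix.

## 3. Testing with Drift

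We index samples by age. We observe independent $X_t\sim P_t$ for $t=0,\dots,n-1$, where $P_0$ is the current distribution. The sequence *has drift $\Delta$* if $\mathrm{TV}(P_t,P_{t+1})\le\Delta$ for all $t$.

**Definition 3.1.** An *identity test* for a reference $Q$ accepts if $P_0=Q$ and rejects if $\mathrm{TV}(P_0,Q)\ge\varepsilon$. It must do so with probability at least $2/3$ on every sequence with drift $\Delta$. Let $\Delta_{\rm id}(k,\varepsilon)$ be the supremum of the $\Delta$ for which every $Q$ on $[k]$ has such a test for some $n$.

There are three immediate approaches to this problem.

* Learning $P_0$ requires $\Delta=O(\varepsilon^3/k)$.
* Coupling a whole window of $\sqrt k/\varepsilon^2$ samples to i.i.d. samples requires $\Delta=O(\varepsilon^4/k)$.
* Treating a window of $r$ samples as a tolerant testing instance requires tolerance of order $r\Delta$. Even for i.i.d. samples, this forces $r=\Omega(kr\Delta/(\varepsilon^2\log k))$ (Canonne et al., 2022), that is, $\Delta=O(\varepsilon^2\log k/k)$.

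## 4. Identity Testing

Our main result is the following.

**Theorem 4.1.** *There is a universal $\varepsilon_0>0$ such that for all $k\ge2$ and $0<\varepsilon\le\varepsilon_0$, we have $\Delta_{\rm id}(k,\varepsilon)=\Theta(R(k,\varepsilon))$, where*

$$
R(k,\varepsilon)=\begin{cases}\varepsilon^3k^{-3/4}&\text{if }k\varepsilon^4\le1,\\[2pt] \varepsilon^{10/3}k^{-2/3}L^{1/3}&\text{if }k\varepsilon^4>1,\end{cases}
\qquad L=\min\{\log(e/\varepsilon),\,(k\varepsilon^4)^{1/5}\}.
$$

Solving for $\varepsilon$ gives the smallest detectable distance, to be compared with the learning error $(k\Delta)^{1/3}$.

*Slow drift.* For $\Delta\lesssim k^{-3/2}$, this distance is $\Theta(k^{1/4}\Delta^{1/3})$.

*Fast drift.* For $k^{-3/2}\lesssim\Delta\lesssim k^{-2/3}$, it is $\Theta(k^{1/5}\Delta^{3/10}L^{-1/10})$.

Multiplying $k$ or $\varepsilon$ by a constant changes $R$ by at most a constant factor. When $k\varepsilon^4>1$, we set $\sigma=(k\varepsilon^4L)^{-1/3}$, so that

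$$
L\ge1,\qquad L^2\sigma\le1,\qquad kL\sigma^3=\varepsilon^{-4},\qquad R=\frac{\varepsilon^2}{k\sigma}.\tag{1}
$$

### 4.1 Connection to Uniformity Testing

Goldreich (2016) shows that for every $Q$ there is a randomized map from $[k]$ to $[6k]$ that sends $Q$ to the uniform distribution. It sends every distribution $\varepsilon$-far from $Q$ to one that is $\varepsilon/3$-far from uniform. Applying this map to each sample cannot increase the drift. It therefore suffices to prove Theorem 4.1 for $Q=U$.

### 4.2 Upper Bound

For slow drift, a known statistic is sufficient.

**Lemma 4.2** (Diakonikolas et al., 2021; Canonne & Sun, 2022, Eqs. (4) and (16)). *Let $P,P'$ be distributions on $[k]$ with all probabilities at most $1/4$. Let $Y,Y'$ and $Z,Z'$ be the histograms of four independent i.i.d. samples of size $r\ge16$, the first two from $P$ and the last two from $P'$. Let*

$$
T_0=\frac1r\sum_j\big(|Y_j-Z_j|+|Y'_j-Z'_j|-|Y_j-Y'_j|-|Z_j-Z'_j|\big).
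$$

*If $P=P'$, then $\mathbb ET_0=0$. If $\mathrm{TV}(P,P')\ge\varepsilon$, then $\mathbb ET_0\ge c\min\{\varepsilon,\varepsilon^2r/k,\varepsilon^2\sqrt{r/k}\}$.*

**Proposition 4.3.** *Given two independent sequences with drift $\Delta\le c\min\{\varepsilon^2/k,\varepsilon^3k^{-3/4}\}$, we can distinguish $P_0=P'_0$ from $\mathrm{TV}(P_0,P'_0)\ge\varepsilon$ with probability at least $2/3$.*

*Proof.* Split each symbol uniformly into four, so that all probabilities are at most $1/4$. Let $r=\lceil A\max\{k,\sqrt k/\varepsilon^2\}\rceil$ for a large constant $A$, and compute $T_0$ from the latest $2r$ samples of each sequence. For i.i.d. samples from $P_0$ and $P'_0$, the gap in expectation is at least $G=c\min\{\varepsilon,\varepsilon^2\sqrt{r/k}\}\ge c\sqrt{A/r}$.

Changing one sample changes $T_0$ by at most $4/r$, so $\mathrm{Var}\,T_0\le C/r$. Each of the $4r$ samples can be coupled to a sample from the current distribution with failure probability at most $2r\Delta$. Hence drift changes the expectation by at most $32r\Delta$.

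By Chebyshev's inequality, the threshold $G/2$ works if $A$ is large and $\Delta\le G/(128r)$. With $A$ fixed, $r=O(k/\varepsilon^2)$, so $G/r=\Omega(\varepsilon^2/\sqrt{rk})$. This is the stated bound. ∎

Simulating a uniform second sequence proves the upper bound of Theorem 4.1 whenever $k\varepsilon^4$ is bounded by a constant. For the remaining case, let $A\ge8$ be a new constant, to be chosen at the end. The constants $c,C$ below do not depend on it. Assume that $k\varepsilon^4\ge(4A)^6$ and $\Delta\le R/A^2$, and set

$$
m=\lceil AkL\sigma^2\rceil,\qquad r=\lfloor k\sigma\rfloor,\qquad s=r/k,\qquad \tau=ms\varepsilon^2.
$$

By (1), $L\sigma\le\sqrt\sigma\le1/(4A)$ and $\sigma/2\le s\le\sigma$. It follows that

$$
m\le r\le k,\qquad \tau\ge\frac{A}{2\varepsilon^2},\qquad r\Delta\le\frac{\varepsilon^2}{A^2},\qquad m^2\Delta\le\frac{4L\tau}{A}.\tag{2}
$$

Let $B_j$ indicate that $j$ occurs in the *recent window* $X_0,\dots,X_{m-1}$. Let $N_j$ count its occurrences in the *old window* $X_m,\dots,X_{m+r-1}$.

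We score the old counts using Jackson's kernel. With $\operatorname{sinc}x=(\sin x)/x$, define coefficients $d_p$ and functions $\phi,h$ by

$$
\operatorname{sinc}^4\Big(\frac{\sqrt{L\lambda}}{16}\Big)=\sum_{p\ge0}d_p\frac{\lambda^p}{p!},\qquad \phi(N)=\sum_{p<N}d_p,\qquad h(\lambda)=\mathbb E\,\phi(\mathrm{Poi}(\lambda)).
$$

We have $\operatorname{sinc}^4x=\mathbb E\cos(xW)$, where $W$ is a sum of four independent uniform variables on $[-1,1]$. Hence $|d_p|\le p!(L/16)^p/(2p)!\le(L/16)^p/p!$, and $|\phi|\le e^{L/16}$.

Moreover, $h(0)=0$ and $h'(\lambda)=e^{-\lambda}\operatorname{sinc}^4(\sqrt{L\lambda}/16)$. Thus $0\le h'\le1$, $0\le h\le C/L$, and $h'\ge c$ on $[0,2/L]$.

Our statistic is

$$
T=\sum_j(B_j-\theta)\big(\phi(N_j)-h(s)\big),\qquad\theta=1-(1-1/k)^m.
$$

To analyze it, let $\lambda_j=\mathbb EN_j$ and define

$$
x_j=kP_0(j)-1,\qquad y_j=\lambda_j/s-1,\qquad g_j=h(\lambda_j)-h(s),
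$$
$$
a_j=1-(1-P_0(j))^m-\theta,\qquad\bar a_j=\mathbb EB_j-\theta,\qquad S=\sum_j|a_jg_j|.
$$

The number $a_j$ has the sign of $x_j$, and $g_j$ has the sign of $y_j$. Since $m\le k$ and $s\le1/L$, bounding derivatives gives

$$
c\frac mk\min\{|x_j|,1\}\le|a_j|\le\frac mk|x_j|,\qquad c\min\Big\{s|y_j|,\frac1L\Big\}\le|g_j|\le\min\Big\{s|y_j|,\frac CL\Big\}.\tag{3}
$$

The drift bound gives $\frac1k\sum_j|x_j-y_j|\le2(m+r)\Delta$ and $\sum_j|\bar a_j-a_j|\le\sum_{t<m}2t\Delta\le m^2\Delta$. By (2) and (3),

$$
\frac{ms}k\sum_j|x_j-y_j|\le\frac{4\tau}A,\qquad\sum_j|\bar a_j-a_j|\,|g_j|\le\frac{C\tau}A.\tag{4}
$$

We show that $S$ separates the hypotheses, and then that $T$ estimates $S$.

**Proposition 4.4.** *If $P_0=U$, then $S=0$. If $\mathrm{TV}(P_0,U)\ge\varepsilon$, then $S\ge c_0\tau$ for a universal $c_0>0$.*

*Proof.* In the first case every $a_j$ vanishes. In the second, (3) gives

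$$
S\ge c\frac{ms}k\sum_j\min\{|x_j|,1\}\min\{|y_j|,1\}\ge c\frac{ms}k\sum_j\big(\min\{|x_j|,1\}^2-|x_j-y_j|\big).
$$

Since $x_j\ge-1$, we have $\sum_j\min\{|x_j|,1\}\ge\sum_{x_j<0}|x_j|\ge k\varepsilon$. The Cauchy–Schwarz inequality and (4) yield $S\ge c\tau(1-4/A)$. ∎

The next proof contains the reason for the gain over learning. A probability cannot fall more than $1/k$ below its uniform value, so drift can create little negative correlation between the windows.

**Proposition 4.5.** $|\mathbb ET-S|\le C\tau/A$.

*Proof.* The windows are independent, so $\mathbb ET=\sum_j\bar a_j(\mathbb E\phi(N_j)-h(s))$. Over the old window, $\sum_j\max_tP_t(j)\le1+r\Delta\le2$. Poisson approximation therefore gives

$$
\sum_j|\mathbb E\phi(N_j)-h(\lambda_j)|\le4e^{L/16}\le C/\varepsilon\le C\tau/A.
$$

Using $|\bar a_j|\le1$ and (4), we get $|\mathbb ET-\sum_ja_jg_j|\le C\tau/A$.

Suppose that $a_jg_j<0$. Then $x_j$ and $y_j$ have opposite signs, and the negative one is at least $-1$. Thus $|x_jy_j|\le|x_j-y_j|$. By (3) and (4), the negative terms $a_jg_j$ have total absolute value at most $4\tau/A$. ∎

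**Proposition 4.6.** $\mathrm{Var}\,T\le C(S+\tau)^2/A$.

*Proof.* Apply the Efron–Stein inequality, deleting one sample at a time. With the convention $d_{-1}=0$, this gives

$$
\mathrm{Var}(T\mid N)\le\sum_j(\mathbb EB_j)(\phi(N_j)-h(s))^2,\qquad \mathrm{Var}\,\mathbb E[T\mid N]\le\sum_j\bar a_j^2\,\mathbb E[N_jd_{N_j-1}^2].
$$

Hence $\mathrm{Var}\,T\le\sum_j(\theta+|\bar a_j|)v_j$, where $v_j=\mathbb E[(\phi(N_j)-h(s))^2+N_jd_{N_j-1}^2]$.

For $p\ge1$, the bound on the coefficients and $p\le4^{p-1}$ give

$$
\phi(p)^2+pd_{p-1}^2\le C\min\{L^{2(p-1)},e^{L/4}\}.
$$

Also, $\Pr(N_j\ge p)\le\lambda_j^p/p!$ and $h(s)^2\le s$. If $y_j\le1$, then $\lambda_j\le2s\le2/L^2$, and summing over $p$ gives $v_j\le Cs$. If $y_j>1$, then (3) gives

$$
v_j\le Cs+Ce^{L/4}\min\{\lambda_j,1\}\le Cs+CLe^{L/4}g_j\le Cs+Cg_j/\varepsilon.
$$

Since $\theta\le m/k$ and $\sum_jB_j\le m$, we have $\sum_j(\theta+|\bar a_j|)\le3m$. Therefore

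$$
\mathrm{Var}\,T\le Cms+\frac C\varepsilon\sum_{y_j>1}(\theta+|\bar a_j|)g_j.
$$

By (4), $\sum_j|\bar a_jg_j|\le S+C\tau$. Now let $y_j>1$. If $x_j\ge1/2$, then $\theta\le Ca_j$. Otherwise $y_j\le2|x_j-y_j|$, so $\theta g_j\le2(ms/k)|x_j-y_j|$. The sum in the last display is thus at most $C(S+\tau)$. The claim follows from $ms=\tau/\varepsilon^2$ and $\varepsilon^{-2}\le2\tau/A$. ∎

The test rejects when $T\ge c_0\tau/2$. By Propositions 4.5 and 4.6, $\mathbb E(T-S)^2\le C(S+\tau)^2/A$. Proposition 4.4 and Markov's inequality bound both error probabilities by $C/A$. Choosing $A$ large proves the upper bound.

### 4.3 Lower Bound

The construction of Mazzetto & Upfal moves from $U$ to a random perturbation of $U$ over about $\varepsilon/\Delta$ steps. Against a constant uniform sequence, this motion is hidden only when $\varepsilon/\Delta\lesssim\sqrt k/\varepsilon^2$, which is too weak here. We keep the common past and the gradual motion, but let each symbol follow its own path under both hypotheses.

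Fix $D>0$, $s_0\ge200/k$ and an integer $I\ge0$, and let $s_i=2^is_0$. A *profile* is a vector $f=(f_0,\dots,f_I)\in[-1,\infty)^{I+1}$. It describes a symbol whose probability is about $(1+f_i)/k$ at ages of order $ks_i$. It is *null* if $f_0=0$. With $f_{I+1}=0$, its *cost* is

$$
\Gamma(f)=1+\sum_{i=0}^I\frac{|f_{i+1}-f_i|}{Ds_i}.
$$

Let $\Pi_f=\prod_i\mathrm{Poi}(s_i(1+f_i))$, and let $\mathbb E_f$ denote expectation under $\Pi_f$. We write $\mathbf 1$ for the all-ones vector and $e_i$ for the coordinate vectors.

**Definition 4.7.** A *certificate* is a function $F(f)=2k\,\mathbb E_f\psi$, where $\psi$ maps count vectors to $[-1,1]$, such that:

1. $F(f)\ge-\Gamma(f)$ for every profile;
2. $F(f)\le\Gamma(f)$ for every null profile;
3. $k\,\mathbb E_0\psi^2\le1$.

**Lemma 4.8.** *Let $\eta=10^{-4}$ and $0<a/\eta\le Ds_I\le1$. Suppose that every certificate satisfies*

$$
F(a\mathbf 1)+F(-a\mathbf 1)-2F(0)\le\eta.
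$$

*Then there is no uniformity test with $\varepsilon=a/24$ and $\Delta=400D/k$, for any $n$.*

*Proof.* **Priors.** Let $\nu$ be uniform on $\{a\mathbf 1,-a\mathbf 1\}$. Let $\mu_0,\mu_1$ range over finitely supported nonnegative measures, on null profiles and on all profiles respectively. Define

$$
p=\Pi_0+\int\Pi_f\,d\mu_0,\qquad q=\int\Pi_f\,d(\nu+\mu_1),\qquad \Phi=k\sum\frac{(p-q)^2}{p+q}+\int\Gamma\,d(\mu_0+\mu_1),
$$

where the sum is over count vectors. Pointwise,

$$
\frac{(p-q)^2}{p+q}=\max_{|\psi|\le1}\big[(2\psi-\psi^2)q-(2\psi+\psi^2)p\big].
$$

After this substitution, the objective is affine in $(\mu_0,\mu_1)$. It is concave and continuous in $\psi$, which ranges over a convex set that is compact in the product topology. By the minimax theorem (Fan, 1953), we may exchange $\inf_\mu$ and $\max_\psi$.

For fixed $\psi$, the infimum is $-\infty$ unless two conditions hold: $k\mathbb E_f(2\psi-\psi^2)\ge-\Gamma(f)$ for all $f$, and $k\mathbb E_f(2\psi+\psi^2)\le\Gamma(f)$ for null $f$. These conditions make $F=2k\mathbb E_f\psi$ a certificate, with property 3 obtained by combining them at $f=0$. The infimum is then attained at $\mu_0=\mu_1=0$, and is at most $\int F\,d\nu-F(0)\le\eta/2$.

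Hence some pair $(\mu_0,\mu_1)$ has $\Phi\le\eta$. Normalize $\delta_0+\mu_0$ and $\nu+\mu_1$ to obtain priors $\pi_0$ and $\pi_1$.

**Indistinguishability.** Under hypothesis $b\in\{0,1\}$, draw independent profiles $f^j\sim\pi_b$ for $j\le\lfloor k/2\rfloor$, and give the other symbols the zero profile. Observe independent count vectors with laws $\Pi_{f^j}$.

We have $\|\sqrt p-\sqrt q\|_2^2\le\sum(p-q)^2/(p+q)\le\eta/k$. Normalization projects $\sqrt p$ and $\sqrt q$ onto the unit ball, so it does not increase their distance. Squared Hellinger distance is subadditive over products. The two laws of the observations are therefore within total variation distance $\sqrt\eta=0.01$.

**Drifting sequences.** Both priors satisfy $\mathbb E(\Gamma-1)\le2\eta$, and $\pi_1$ puts mass at most $\eta$ outside $\{\pm a\mathbf 1\}$. By Markov's inequality, the following hold with probability at least $1-3\eta$: $\sum_j(\Gamma(f^j)-1)\le k$, and under hypothesis 1 at least half of the drawn profiles equal $\pm a\mathbf 1$. Assume this event.

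Let $Z_i=\sum_j(1+f^j_i)\ge k/2$ and $V_i(j)=(1+f^j_i)/Z_i$, so that $V_{I+1}=U$. The bound on the costs gives

$$
\mathrm{TV}(V_i,V_{i+1})\le\frac1{Z_i}\sum_j|f^j_{i+1}-f^j_i|\le2Ds_i,\qquad Z_0\le k+kDs_I\le2k.
$$

Under hypothesis 0, $V_0=U$. Under hypothesis 1, pair each symbol with profile $\pm a\mathbf 1$ with a distinct symbol with zero profile. There are at least $k/6$ pairs, and the two probabilities in each differ by at least $a/(2k)$. Thus $\mathrm{TV}(V_0,U)\ge a/24$.

Let $n_i=ks_i/200\ge2^i$. Set $P_t=V_0$ for $t\le n_0$, interpolate linearly from $V_i$ to $V_{i+1}$ on $[n_i,2n_i]$, and set $P_t=U$ for $t\ge2n_I$. This sequence has drift $2Ds_i/n_i=400D/k$.

**Simulation.** We can sample $X_t$ by choosing an endpoint of its interval according to the interpolation weights, and then taking a fresh sample from that endpoint. This uses at most $\lceil2n_i\rceil\le3n_i$ samples from $V_i$ for each $i\le I$. Samples from $U$ can be generated directly.

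The observed counts at level $i$, listed in random order, provide a Poisson number of i.i.d. samples from $V_i$, with mean $s_iZ_i\ge100n_i$. By Chebyshev's inequality, some level has too few samples with probability at most $\sum_i0.04/n_i\le0.08$.

A test would therefore distinguish the two hypotheses with total error at most $2(1/3+0.08+3\eta)<0.99$. This contradicts the bound on the total variation distance. ∎

To apply the lemma, we bound the curvature of a certificate along $\mathbf 1$. Let $\|z\|^2=\sum_is_i|z_i|^2$.

**Proposition 4.9.** *Every certificate extends to an entire function. For $\|f\|\le5$ and $p\le10$, its directional derivatives satisfy*

$$
|\partial_{v_1}\cdots\partial_{v_p}F(f)|\le C\sqrt k\,\|v_1\|\cdots\|v_p\|.\tag{5}
$$

*For every profile $f$ and complex vector $z$,*

$$
|F(f+z)|\le2k\exp\sum_is_i(|z_i|-\operatorname{Re}z_i).\tag{6}
$$

*Proof.* Write $F(z)=2k\,\mathbb E_0[\psi\Lambda_z]$, where $\Lambda_z(N)=\prod_i(1+z_i)^{N_i}e^{-s_iz_i}$. This series converges locally uniformly. Since $\mathbb E_0|\Lambda_z|^2=e^{\|z\|^2}$, property 3 gives $|F(z)|\le2\sqrt k\,e^{\|z\|^2/2}$. Cauchy's estimates yield (5). Since $\mathbb E_0|\Lambda_z|=\exp\sum_is_i(|1+z_i|-1-\operatorname{Re}z_i)$, the triangle inequality and $1+f_i\ge0$ yield (6). ∎

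We now choose the parameters. Let $\alpha\le1/15$, which will be a constant multiple of $\varepsilon$.

* If $k\alpha^4\le1$, let $\sigma=1/(\sqrt k\alpha^2)$ and $J=0$.
* If $k\alpha^4>1$, define $L,\sigma$ as before with $\alpha$ in place of $\varepsilon$. Let $J\ge0$ be the largest integer with $2^{-J}\ge L\sigma$.

In both cases, set

$$
s_0=2^{-J}\sigma,\qquad w=\min\{1,\sigma^{-1/2}\},\qquad D=\frac{\alpha^2}{\sigma w}=kR(k,\alpha).
$$

Direct substitution, using (1) in the second case, gives

$$
w\ge\alpha,\qquad ks_0\ge\alpha^{-2}\ge200,\qquad\sqrt k(\sigma w^2)^5\le w^2/\alpha^2.\tag{7}
$$

Let $w_l=2^{-2l/3}w$ and $b_l=2^{-5l/6}w$. Let $\ell\ge0$ be the largest integer with $b_\ell\ge\alpha$, and let $I=J+\ell$. Then $w/(2\alpha)\le2^\ell\le(w/\alpha)^{6/5}$, so $\alpha/2\le Ds_I\le1$.

For $0\le l\le\ell$, let $\mathcal R_l$ be the set of profiles with

$$
f_0=\dots=f_{J+l}\in[-b_l,b_l],\qquad|f_{J+l'}|\le w_{l'}\quad\text{for }l<l'\le\ell.
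$$

These profiles satisfy $\|f\|^2\le2+\sum_{l'\ge1}2^{-l'/3}<6$. Fix a certificate $F$, and define

$$
u_l=e_0+\dots+e_{J+l},\qquad K_l=\sup_{f\in\mathcal R_l}|\partial^2_{u_l}F(f)|.
$$

**Proposition 4.10.** $K_0\le C/\alpha^2$.

If $k\alpha^4\le1$, this follows from (5), which gives $K_0\le C\sqrt k\,\sigma$. The other case is proved in Appendix B. The next proposition shows that each older scale adds little curvature.

**Proposition 4.11.** *For $1\le l\le\ell$, we have $K_l+\alpha^{-2}\le(1+C2^{-l/6})(K_{l-1}+\alpha^{-2})$.*

*Proof.* Fix a profile in $\mathcal R_l$, and let $y$ be its part on the coordinates above $J+l$. Consider

$$
G(x,z)=F(xu_{l-1}+ze_{J+l}+y),\qquad|x|\le b_l,\ |z|\le w_l.
$$

All these profiles belong to $\mathcal R_{l-1}$, so $|G_{xx}|\le K_{l-1}$. Their cost is at most

$$
1+\frac{8w_l}{Ds_{J+l}}=1+\frac{8b_l^2}{\alpha^2}\le\frac{9b_l^2}{\alpha^2}.
$$

Property 1 thus gives $G\ge-9b_l^2/\alpha^2$. For a bound from above, reflect through the null profile at $x=0$ and use properties 1 and 2:

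$$
G(x,z)\le2G(0,z)-G(-x,z)+K_{l-1}x^2\le(27\alpha^{-2}+K_{l-1})b_l^2.
$$

Rescale the rectangle to $[-1,1]^2$. The directions $b_lu_{l-1}$ and $w_le_{J+l}$ have squared norm at most $\sigma w^22^{-l/3}$. By (5) and (7), all tenth-order partial derivatives of the rescaled function are at most

$$
C\sqrt k(\sigma w^2)^52^{-5l/3}\le Cb_l^2/\alpha^2.
$$

The interpolation inequality of Proposition A.1 now gives

$$
b_lw_l|G_{xz}|+w_l^2|G_{zz}|\le C(K_{l-1}+\alpha^{-2})b_l^2.
$$

Finally, $\partial^2_{u_l}F=G_{xx}+2G_{xz}+G_{zz}$ and $b_l/w_l=2^{-l/6}$. ∎

The product $\prod_l(1+C2^{-l/6})$ converges, so $K_\ell\le C/\alpha^2$. Let $a=\gamma\alpha$ for a small universal constant $\gamma\le\eta/2$. Since $u_\ell=\mathbf 1$ and $a\le b_\ell$,

$$
F(a\mathbf 1)+F(-a\mathbf 1)-2F(0)\le a^2K_\ell\le C\gamma^2\le\eta.
$$

Also, $a/\eta\le\alpha/2\le Ds_I$. Take $\alpha=24\varepsilon/\gamma$, which is at most $1/15$ if $\varepsilon_0$ is small. Lemma 4.8 gives $\Delta_{\rm id}(k,\varepsilon)\le400R(k,\alpha)=O(R(k,\varepsilon))$. This completes the proof of Theorem 4.1.

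## 5. Closeness Testing

We now replace the known reference by a second drifting source.

**Definition 5.1.** A *closeness test* observes two independent sequences on $[k]$, each with drift $\Delta$. It distinguishes $P_0=P'_0$ from $\mathrm{TV}(P_0,P'_0)\ge\varepsilon$ with probability at least $2/3$. Let $\Delta_{\rm cl}(k,\varepsilon)$ be the supremum of the $\Delta$ for which such a test exists for some $n$.

**Theorem 5.2.** *There is a universal $\varepsilon_0>0$ such that the following holds for $k\ge2$ and $0<\varepsilon\le\varepsilon_0$. If $k\varepsilon^4\le1$, then $\Delta_{\rm cl}(k,\varepsilon)=\Theta(\varepsilon^3k^{-3/4})$. Otherwise,*

$$
c\,\frac{\varepsilon^2}k\le\Delta_{\rm cl}(k,\varepsilon)\le C\,\frac{\varepsilon^2\log^{10}k}k.
$$

With i.i.d. samples and constant $\varepsilon$, closeness testing takes only $\Theta(k^{2/3})$ samples (Chan et al., 2014). Under drift, this polynomial advantage over learning disappears. The sign argument of Proposition 4.5 is unavailable, because two unknown distributions can share heavy symbols and deviate from each other on them in either direction.

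The test is the one in Proposition 4.3. When $k\varepsilon^4\le1$, the lower bound follows from Theorem 4.1, since $\Delta_{\rm cl}\le\Delta_{\rm id}$. Appendix C proves the remaining case.

## 6. Conclusion and Open Questions

We determined, up to universal constants, how much drift an identity test can tolerate. For fast drift, the optimal test uses two windows of very different lengths. We also showed that at constant distance, comparing two drifting sources is as hard as learning them, up to logarithmic factors.

Theorem 5.2 leaves a logarithmic gap when $\varepsilon>k^{-1/4}$, and we have not optimized its exponent. Other open directions are to determine the threshold for each individual reference distribution, and to treat the general drift sequences of Mazzetto & Upfal (2023).

## A. Technical Propositions

**Proposition A.1.** *Let $g$ be smooth on $[0,1]^2$ or $[-1,1]^2$. Suppose that $|g|\le\delta$ and that all its tenth-order partial derivatives are bounded by $B$. Then all its second-order partial derivatives are bounded by $C(\delta+B)$.*

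*Proof.* The Taylor polynomial of degree nine at the origin approximates $g$ and its second derivatives within $CB$. This polynomial is bounded by $\delta+CB$ on the square. By equivalence of norms in finite dimension, its second derivatives are bounded by $C(\delta+B)$. ∎

**Proposition A.2.** *Let $g$ be entire on $\mathbb C^2$, with $|g(z)|\le B\exp\sum_j(|z_j|-\operatorname{Re}z_j)$. Suppose that $|g(z)|\le\delta+\beta(z_1+z_2)$ on $[0,\infty)^2$, where $\delta,\beta\ge0$. Then for every $M\ge1$,*

$$
|\partial_1\partial_2g(0)|\le C\big(M^2\delta+M\beta+Be^{-M/2}\big).
$$

*Proof.* Fix $z$ with $|z_1|,|z_2|\le1/(2M)$, and write $z_j=(p_j+\mathrm iq_j)^2$ with $p_j,q_j$ real. Define

$$
\chi(\zeta)=\frac{g\big((p_1+\zeta q_1)^2,(p_2+\zeta q_2)^2\big)}{(\zeta+\mathrm i)^2},\qquad E=\delta+\frac\beta M+Be^{-M}.
$$

For real $\zeta$, we have $(p_j+\zeta q_j)^2\le|z_j|(1+\zeta^2)$, so $|\chi(\zeta)|\le E$. On the strip $0\le\operatorname{Im}\zeta\le M$, the identity $|\omega^2|-\operatorname{Re}\omega^2=2(\operatorname{Im}\omega)^2$ gives $|\chi|\le Be^{2M}\le Ee^{3M}$.

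Hadamard's three-lines theorem yields $|\chi(\mathrm i)|\le E^{1-1/M}(Ee^{3M})^{1/M}=e^3E$. Hence $|g(z)|\le4e^3E$. Cauchy's estimate gives $|\partial_1\partial_2g(0)|\le CM^2E$, and $M^2e^{-M}\le Ce^{-M/2}$. ∎

## B. Proof of Proposition 4.10

Assume that $k\alpha^4>1$, so $w=1$ and $L\sigma^2\le s_0<2L\sigma^2$. Let $H=1/(Ds_0)$. By (1),

$$
ks_0\sigma\le2\alpha^{-4},\qquad1\le H\le\frac1{\alpha^2L\sigma},\qquad2^J\sigma\le1.\tag{8}
$$

Fix $f\in\mathcal R_0$. Let $v=u_0-e_0$, and let $f^\circ=f-f_0e_0$, which is a null profile. We have $\partial^2_{u_0}=\partial_{e_0}\partial_{e_0+2v}+\partial_v^2$, with $\|e_0\|^2=s_0$ and $\|v\|^2\le2\sigma\le2$. Applying (5) with $p=2$ and $p=3$ gives

$$
|\partial^2_{u_0}F(f)-\partial_v^2F(f^\circ)|\le C\sqrt{ks_0\sigma}+C\sqrt{ks_0}\,\sigma\le C/\alpha^2.
$$

It remains to show that $\sum_{i=1}^JW_i\le C/\alpha^2$, where $W_i=\sum_{j=i}^J|\partial_{e_i}\partial_{e_j}F(f^\circ)|$.

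For $1\le i\le j\le J$ and $t,t'\ge0$, the profile $f^\circ+te_i+t'e_j$ is null. The entries of $f^\circ$ lie in $[-1,1]$, so properties 1 and 2 give

$$
|F(f^\circ+te_i+t'e_j)|\le CH(1+2^{-i}t+2^{-j}t').\tag{9}
$$

We distinguish the two possible values of $L$.

**Case (a): $L=(k\alpha^4)^{1/5}$.** Here $L=\sigma^{-1/2}$, so $H\sqrt\sigma\le\alpha^{-2}$. Let $\rho=2^{-i/4}$, and consider

$$
g(z,z')=F\big(f^\circ+\rho ze_i/\sqrt{s_i}+\rho z'e_j/\sqrt{s_j}\big),\qquad(z,z')\in[0,1]^2.
$$

By (9), $|g|\le CH(1+2^{-i}\rho/\sqrt{s_i})$. By (5), its tenth-order derivatives are at most $C\sqrt k\rho^{10}$. Proposition A.1 gives

$$
|\partial_{e_i}\partial_{e_j}F(f^\circ)|\le C\sqrt{s_j}\,\Big(H\sqrt{2^is_i}+H2^{-3i/4}+\sqrt{ks_i}\,2^{-2i}\Big).
$$

Since $\sum_{j\le J}\sqrt{s_j}\le C\sqrt\sigma$, (8) yields

$$
W_i\le C\alpha^{-2}\big(\sqrt{2^is_i}+2^{-3i/4}+2^{-3i/2}\big).
$$

The sum over $i$ is at most $C/\alpha^2$, because $\sum_{i\le J}\sqrt{2^is_i}\le2\sqrt{2^J\sigma}\le2$.

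**Case (b): $L=\log(e/\alpha)$.** Consider $g(z,z')=F(f^\circ+ze_i/s_i+z'e_j/s_j)$. By (6) and (9), Proposition A.2 applies with $B=2k$, $\delta=CH$ and $\beta=CH2^{-i}/s_i$. Take $M=4(L+i)$, so that $e^{-M/2}\le\alpha^2e^{-2i}$. Then

$$
|\partial_{e_i}\partial_{e_j}F(f^\circ)|\le Cs_j\big(HM^2s_i+HM2^{-i}+ks_i\alpha^2e^{-2i}\big).
$$

Since $\sum_{j\le J}s_j\le2\sigma$, (8) yields

$$
W_i\le C\alpha^{-2}\Big((L+i)^2s_i+\frac{L+i}L2^{-i}+(2/e^2)^i\Big).
$$

The last two terms in the parentheses have bounded sums. The first sums to at most $2\sigma(L+J)^2\le C$, because $\sigma L^2\le1$ and $\sigma\le2^{-J}$. ∎

## C. Lower Bound of Theorem 5.2

**Reduction.** We apply the argument of Lemma 4.8 to pairs of profiles $(f,f')$, with count law $\Pi_f\times\Pi_{f'}$ and cost $\Gamma(f)+\Gamma(f')-1$. A pair is null if $f_0=f'_0$. Certificates are defined by properties 1 and 2 only.

In the construction of the priors, replace $\delta_0$ by the point mass at $(\frac a2\mathbf 1,\frac a2\mathbf 1)$, and let $\nu$ be uniform on $(a\mathbf 1,0)$ and $(0,a\mathbf 1)$. Each of these pairs has cost $1+a/(Ds_I)$, so the duality, Hellinger and drift estimates are unchanged. The symbols $j>\lfloor k/2\rfloor$ receive the zero pair.

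Under hypothesis 0, the two current distributions $V_0,V'_0$ are equal. Under hypothesis 1, compare a symbol whose pair is in the support of $\nu$ with a symbol whose pair is zero. The values of $V_0-V'_0$ at these symbols differ by at least $a/(2k)$. Hence $\mathrm{TV}(V_0,V'_0)\ge a/24$ as before.

There are now two sequences to simulate. A Poisson variable with mean at least $100n_i$ is below $3n_i$ with probability at most $1/(0.97^2\cdot100n_i)$. Summed over both sequences and all levels, this is still below $0.08$.

Thus, if $a/\eta\le Ds_I\le1$, there is no closeness test with $\varepsilon=a/24$ and $\Delta=400D/k$, provided that every certificate satisfies

$$
F(a\mathbf 1,0)+F(0,a\mathbf 1)-2F(\tfrac a2\mathbf 1,\tfrac a2\mathbf 1)\le\eta.\tag{10}
$$

**Parameters.** Let $k\varepsilon^4>1$ and $\varepsilon\le\alpha\le1$. Since $\varepsilon\le\varepsilon_0$, we may assume that $k$ is large. Choose an integer $M=\Theta(\log k)$ with $M\ge2\log_2k$ and $2k\,8^{M+1}/(M-1)!\le1$. Set

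$$
s_0=200/k,\qquad D=\alpha^2M^{10},\qquad w_i=1/s_i,\qquad b_i=w_i/M^5.
$$

For large $k$ we have $Ds_0\le\alpha$, so we can choose $I$ with $\alpha/2<Ds_I\le\alpha$. Then $2^I\le k/\alpha\le k^2$, so $I\le M$. Also, $b_I\ge\alpha$ and $w_i/(Ds_i)=b_i^2/\alpha^2$.

Let $\mathcal R_i$ consist of the pairs in which each profile is constant on coordinates $0,\dots,i$, with a value in $[0,b_i]$, and has coordinate $l$ in $[0,w_l]$ for $l>i$. With $u_i=e_0+\dots+e_i$, let

$$
K_i=\sup_{\mathcal R_i}|\partial^2_{(u_i,-u_i)}F|.
$$

Differentiating in $f_i$ or $f'_i$ replaces $\psi$ by $s_i$ times a first difference of $\psi$. It therefore multiplies the bound $|F|\le2k$ by at most $2s_i$. In particular, $K_0\le2k(4s_0)^2\le C$.

**Induction.** Let $1\le i\le I$, and fix the coordinates above $i$ of a pair in $\mathcal R_i$. Let $G(x,x',z,z')$ be the value of $F$ when the two profiles equal $x,x'\in[0,b_i]$ below coordinate $i$, and $z,z'\in[0,w_i]$ at coordinate $i$.

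These pairs lie in $\mathcal R_{i-1}$ and have cost at most $Cb_i^2/\alpha^2$. Exchanging $x$ and $x'$ is a reflection along $(u_{i-1},-u_{i-1})$ through a null pair. As in Proposition 4.11, this gives

$$
|G|\le C(K_{i-1}+\alpha^{-2})b_i^2.
$$

Rescale the domain to $[0,1]^4$. Since $b_i\sum_{l<i}s_l\le1$ and $w_is_i=1$, all partial derivatives of order $p$ are at most $2k\,2^p$. By the choice of $M$, the Taylor polynomial of degree $M$ approximates the rescaled function and its second derivatives within $1\le b_i^2/\alpha^2$.

A polynomial $q$ of degree at most $M$ on $[0,1]$ satisfies Markov's inequality $\|q'\|_\infty\le2M^2\|q\|_\infty$. Applying it twice bounds all second derivatives of the rescaled function by $CM^4(K_{i-1}+\alpha^{-2})b_i^2$. We also have

$$
\partial^2_{(u_i,-u_i)}F=(\partial_x-\partial_{x'})^2G+2(\partial_x-\partial_{x'})(\partial_z-\partial_{z'})G+(\partial_z-\partial_{z'})^2G.
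$$

The first term is at most $K_{i-1}$ in absolute value. Undoing the rescaling in the other two gives

$$
K_i+\alpha^{-2}\le\Big(1+CM^4\frac{b_i}{w_i}\Big)(K_{i-1}+\alpha^{-2})=\Big(1+\frac CM\Big)(K_{i-1}+\alpha^{-2}).
$$

Since $I\le M$, we obtain $K_I\le C/\alpha^2$. Thus (10) holds with $a=\gamma\alpha$ for a small universal $\gamma\le\eta/2$. Taking $\alpha=24\varepsilon/\gamma$ gives

$$
\Delta_{\rm cl}(k,\varepsilon)\le400\alpha^2M^{10}/k=O(\varepsilon^2\log^{10}k/k).\qquad∎
$$
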